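# A short proof of the optimality equation for the single-item lost-sales model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic review lost-sales model with continuous i.i.d. demand, a constant positive lead time, holding cost $h$ and penalty cost $p$. According to the optimality equation of de Kok and Meijer, the stationary time $T$ between stockouts under an optimal policy satisfies $E[T^2]/E[T]=(2p+h)/h$. We give a short, self-contained proof in which only one order is perturbed. The perturbation disappears at the next stockout, so the mean waiting time for that stockout equals $p/h$. A counting identity turns this into the optimality equation. We also justify the use of perturbations of both signs, which is needed to obtain an equality.

**Subject classifications:** inventory/production: lost sales, lead times; probability: stationary sequences.

**Keywords:** lost-sales model, optimality equation, time between stockouts, marginal analysis.

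## 1. Introduction

The subject of this paper is the single-item lost-sales model with periodic review, a constant lead time and linear costs. No explicit form of its optimal policy is known. We refer to Karlin and Scarf (1958), Morton (1969) and Zipkin (2008) for structural properties, and to Huh et al. (2011) for the average cost criterion. Even without such a form, de Kok and Meijer (2023, Theorem 1) found that under the optimal policy the stationary time $T$ between stockouts obeys $E[T^2]/E[T]=(2p+h)/h$.

Their proof, the only earlier one we know, adds $\epsilon>0$ to every order. The additions accumulate and cause stockout cycles to merge. To control this, the proof uses monotonicity of the cycle lengths, a quadratic optimization over the positions of intermediate stockouts, an induction over cycles, and bounds on an iterated limit. Two further facts are asserted without proof. One is that the perturbed cycles have a finite second moment. The other is that the derivative of the cost at $\epsilon=0$ vanishes. For $\epsilon>0$, optimality only makes this derivative nonnegative, and $\epsilon<0$ may produce negative orders.

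We change a single order instead. If its arrival is followed by $R$ periods without a stockout, then one more unit is held $R$ times and then saves one lost sale. Balancing these effects gives $hE[R]=p$, and stationarity gives $E[R]=E[T(T-1)]/(2E[T])$. The calculation takes place on a fixed finite horizon, where a small perturbation does not move any stockout. None of the estimates on merging cycles is needed, and finiteness of $E[T^2]$ becomes a conclusion. Our lemmas serve only to justify the balance, mainly by showing that negative orders would bring no advantage if they were allowed.

The ingredients have earlier sources. The marginal cost $hE[R]-p$ appears in a heuristic argument of van Jaarsveld and Arts (2024, Section 4), for one order followed by constant orders. Our Lemma 2 is a sample path form of the submodularity in cumulative coordinates used by Zipkin (2008), with the lattice argument of Topkis (1978). Letting a discount factor tend to one is standard, cf. Huh et al. (2011). The counting identity goes back to Kac (1947). We prove everything that we use.

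Section 2 fixes the model and the notation. Section 3 contains the proof, and Section 4 concludes.

## 2. Model

The demands $D_t$ are i.i.d. and nonnegative, with finite mean $\mu$ and a continuous distribution function. In period $t$ the order $Q_{t-L}$ arrives, a new order $Q_t\ge0$ is placed, and then demand occurs. With the notation of Table 1,
$$
I_t=\tilde I_{t-1}+Q_{t-L},\qquad \tilde I_t=(I_t-D_t)^+,\qquad c_t=h\tilde I_t+p(D_t-I_t)^+. \tag{1}
$$

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $h,\ p>0$ | unit holding cost and unit penalty cost |
| $L\ge1$ | integer lead time |
| $I_t,\ \tilde I_t$ | stock before and after the demand of period $t$ |
| $c_t$ | cost of period $t$ |
| $x_t=(I_t,Q_{t-L+1},\dots,Q_t)$ | state after ordering in period $t$ |
| $\lVert x\rVert$ | $\ell^1$-norm of $x=(x^0,\dots,x^L)$ |
| $e$ | the vector $(0,\dots,0,1)$ |

The state evolves as
$$
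x_{t+1}=f(x_t,D_t)+Q_{t+1}e,\qquad f(x,d)=\big((x^0-d)^++x^1,\,x^2,\dots,x^L,\,0\big).
$$

A policy chooses each $Q_t$, $t\ge1$, as a measurable function of $D_0,\dots,D_{t-1}$. Let $C^*$ be the infimum of $\limsup_n \frac1n\sum_{t<n}E[c_t]$ over all policies with nonnegative orders, starting from $x_0=0$.

The optimality equation concerns an *optimal policy in steady state*. By this we mean a stationary sequence $(x_t,D_t)_{t\ge0}$ that obeys (1), in which $x_t\ge0$, each $D_t$ is independent of $(x_0,\dots,x_t,D_0,\dots,D_{t-1})$, and $E[c_t]\le C^*$. We do not assume uniqueness, ergodicity or positive orders. As $C^*\le p\mu$, $I_t\le\tilde I_t+D_t$ and $Q_t\le I_{t+L}$, we have $E\|x_t\|<\infty$. Hence $E[c_t]=hE[\tilde I]+p(E[D]-E[Q])$, which is the objective of de Kok and Meijer (2023).

Period $t$ has a *stockout* if $\tilde I_t=0$. Continuity of demand gives $P\{I_t=D_t\}=0$, so almost surely the stockouts are the periods in which sales are lost. The *stationary time between stockouts* $T$ is the first $t\ge1$ with a stockout, conditional on a stockout in period $0$. The proof shows that this condition has positive probability.

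## 3. Optimal policy

To be able to lower an order, we first relax the model. Orders and states may take any real values, and (1) is kept as it stands. For $0<\beta<1$ and $x\in\mathbb R^{L+1}$ define
$$
V_\beta(x)=\inf E\Big[\sum_{t\ge0}\beta^tc_t\Big],
$$
where $x_0=x$ and the infimum is over all policies with real orders. We write $V$ when $\beta$ is fixed.

Let $A_t=I_0+\sum_{s=1}^tQ_{s-L}$ be cumulative supply and $S_t=A_t-\tilde I_t$ cumulative sales, with $S_{-1}=0$. Let $H_n=\sum_{t=0}^nc_t$. Then (1) gives
$$
S_t=\min(A_t,\,S_{t-1}+D_t),\qquad 
H_n=h\sum_{t=0}^n(A_t-S_t)+p\Big(\sum_{t=0}^nD_t-S_n+S_{-1}\Big). \tag{2}
$$
The discounted cost equals $(1-\beta)\sum_n\beta^nH_n$. Lemma 1 bounds the effect of a change of state, uniformly in $\beta$.

**Lemma 1.** *$V$ is convex, and $|V(x)-V(y)|\le K\|x-y\|$ with $K=(L+1)h+2p$.*

*Proof.* By (2), each $S_t$ is concave and each $H_n$ is convex, jointly in the initial state and the orders. Minimizing over policies preserves convexity.

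Now start from $x$, order $Q_1=-\|x\|$, and order nothing afterwards. Then $\tilde I_t\le\|x\|$ for $t\le L$ and $\tilde I_t=0$ for $t>L$. Moreover, $(D_t-I_t)^+\le D_t+(-I_t)^+$ and $\sum_t(-I_t)^+\le2\|x\|$. Therefore
$$
0\le V(x)\le \frac{p\mu}{1-\beta}+K\|x\|.
$$
By convexity, $V(x+z)-V(x)\le (V(x+sz)-V(x))/s$ for $s\ge1$. Letting $s\to\infty$ gives $V(x+z)-V(x)\le K\|z\|$. ∎

The convex function $q\mapsto V(y+qe)$ tends to infinity as $|q|\to\infty$, because the expected cost of period $L$ does. Let $q(y)$ be its largest minimizer. Then
$$
q(y)\ge r\quad\Longleftrightarrow\quad V(y+re)\le V(y+se)\ \text{ for all } s\le r. \tag{3}
$$
This is a closed condition on $y$, so $q(\cdot)$ is measurable. Let $\pi_\beta$ be the policy that orders $Q_{t+1}=q(f(x_t,D_t))$. We have the Bellman equation
$$
V(x)=E\Big[c_0+\beta\min_qV\big(f(x,D_0)+qe\big)\Big]. \tag{4}
$$
Indeed, conditioning on $D_0$ gives "$\ge$". Iterating this inequality and using $V\ge0$ shows that $\pi_\beta$ costs at most $V(x)$. So $\pi_\beta$ attains $V$ from every state, which gives equality.

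Lemma 2 shows that a system that starts empty never uses the relaxation.

**Lemma 2.** *Starting from $x_0=0$, the policy $\pi_\beta$ places only nonnegative orders.*

*Proof.* Let $x\ge0$, let $d,\delta\ge0$, and put $y=f(x,d)$. We first show that
$$
V(y)+V(x-\delta e)\le V(x)+V(y-\delta e). \tag{5}
$$
Run any policy from $x$ and any policy from $y-\delta e$ on the same demands, with cumulative processes $(A,S)$ and $(A',S')$. Add $\min(x^0,d)$ to all $A'_t$ and $S'_t$, which leaves (2) unchanged. Then
$$
S'_{-1}\ge S_{-1},\qquad A'_t=A_{t+1}\ge A_t\quad(0\le t<L),\qquad A'_L=A_L-\delta .
$$
Hence the supply $\max(A_t,A'_t)$ with initial sales $S'_{-1}$ describes a policy starting from $y$. Likewise, the supply $\min(A_t,A'_t)$ with initial sales $S_{-1}$ describes a policy starting from $x-\delta e$. By induction in (2), their cumulative sales are at least $\max(S_t,S_t')$ and exactly $\min(S_t,S_t')$, respectively. So the new pair has the same total supply and initial sales as the old pair, and at least the same total sales. By (2), its total $H_n$ is no larger, for every $n$. This proves (5).

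Call a state $x$ *good* if $x\ge0$ and $V(x)\le V(x-\delta e)$ for all $\delta\ge0$. The state $0$ is good, because starting from $-\delta e$ only adds a penalty $p\delta$ in period $L$. If $x$ is good, then $y=f(x,d)$ is good by (5). So $q(y)\ge0$ by (3), and the next state $y+q(y)e$ is good because $q(y)$ is a minimizer. The lemma follows by induction. ∎

Thus $\pi_\beta$ is feasible in the original model, and its average cost is at least $C^*$. Lemma 3 transfers this bound to $V_\beta$.

**Lemma 3.** $\ \liminf_{\beta\uparrow1}(1-\beta)V_\beta(0)\ge C^*$.

*Proof.* Run $\pi_\beta$ from $0$ and put $v_t=E[V(x_t)]$. By (4), $v_t=E[c_t]+\beta v_{t+1}$, and all these terms are finite. For $t\ge L$, Lemma 2 and (1) give $\|x_{t-L}\|\le\tilde I_t+D_{t-L}+\dots+D_t$. With $a=V(0)+K(L+1)\mu$, Lemma 1 yields
$$
\beta^Lv_t\le v_{t-L}\le a+\frac KhE[c_t].
$$
Substituting this in $E[c_t]=(1-\beta)v_t+\beta(v_t-v_{t+1})$ gives
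$$
\Big(\beta^L-(1-\beta)\frac Kh\Big)E[c_t]\le(1-\beta)a+\beta^{L+1}(v_t-v_{t+1}).
$$
Take $\beta$ so close to $1$ that the factor on the left is positive, and average over $t$. The last term telescopes and $v_t\ge0$, so $(\beta^L-(1-\beta)K/h)\,C^*\le(1-\beta)a$. Now let $\beta\uparrow1$. ∎

We can now perturb one order of an optimal policy in either direction.

**Theorem 1 (Optimality equation of de Kok and Meijer).** *For every optimal policy in steady state, stockouts have positive probability, $E[T^2]<\infty$, and*
$$
\frac{E[T^2]}{E[T]}=\frac{2p+h}{h}.
$$

*Proof.* The order $Q_1$ arrives in period $L+1$. Define
$$
R=\inf\{k\ge0:\tilde I_{L+1+k}=0\},
$$
which for now may be infinite. Fix $n\ge1$ and put $N=L+1+n$. Replace $Q_1$ by $Q_1+\epsilon$, where $\epsilon\in\mathbb R$, and keep $x_0$ and all other orders the same on every sample path. Primes refer to this perturbed system.

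Since $D_t$ is independent of $x_t'$, equation (4) gives $E[c'_t]\ge E[V(x'_t)]-\beta E[V(x'_{t+1})]$. By stationarity, $E[V(x'_0)]=E[V(x_N)]$. Summing over $t<N$ therefore gives
$$
\sum_{t<N}E[c'_t]\ \ge\ E[V(x_N)-V(x'_N)]+(1-\beta)\sum_{t=1}^NE[V(x'_t)].
$$
By Lemma 1, the first term on the right is at least $-KE\|x'_N-x_N\|$, and $E[V(x'_t)]\ge V(0)-KE\|x'_t\|$. Let $\beta\uparrow1$ and use Lemma 3 and $C^*\ge E[c_t]$. We obtain
$$
E\Big[\sum_{t<N}(c'_t-c_t)+K\|x'_N-x_N\|\Big]\ge0. \tag{6}
$$

As $|I'_t-I_t|\le|\epsilon|$ for all $t$, the expression in brackets is bounded in absolute value by a constant times $|\epsilon|$. Almost surely $\min_{t<N}|I_t-D_t|>0$. Once $|\epsilon|$ is below this minimum, both systems have the same stockouts before period $N$. The difference $\epsilon$ then stays in stock from period $L+1$ until the next stockout, where it changes the lost sales by $-\epsilon$ and disappears. So the expression in brackets equals
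$$
\epsilon\big(h\min(R,n)-p\,\mathbf 1\{R<n\}\big)+K|\epsilon|\,\mathbf 1\{R\ge n\}.
$$
Divide (6) by $|\epsilon|$ and let $\epsilon\to0$ from each side. Bounded convergence yields
$$
\big|\,hE[\min(R,n)]-pP\{R<n\}\,\big|\le KP\{R\ge n\}.
$$
In particular $hE[R]\le p+K$, so $R$ is finite almost surely. Letting $n\to\infty$ gives
$$
E[R]=\frac ph. \tag{7}
$$

It remains to express $E[R]$ in terms of $T$. Put $\rho=P\{\tilde I_0=0\}$, which is positive because $R$ is finite. By stationarity, $P\{R\ge k\}$ is the probability of no stockout in periods $1,\dots,k$, and $P\{R\ge k+1\}$ is the probability of no stockout in periods $0,\dots,k$. Subtracting gives
$$
P\{R=k\}=\rho\,P\{T>k\},\qquad k\ge0.
$$
Summing with weights $1$ and $k$ gives $1=\rho E[T]$ and $E[R]=\rho E[T(T-1)]/2$. By (7), $E[T^2]$ is finite and
$$
\frac{E[T^2]}{E[T]}=1+2E[R]=\frac{2p+h}{h}.\qquad ∎
$$

The proof also gives a statement for each state. If we perturb $Q_1$ only on an event $G$ determined by $x_1$, the same steps yield $E[(hR-p)\mathbf 1_G]=0$. Hence $E[R\mid x_1]=p/h$ almost surely. Theorem 1 is the average of this identity over the steady state.

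## 4. Conclusions

The optimality equation says that the last unit of an optimal order spends on average $p/h$ periods in stock. Perturbing a single order proves this without any analysis of perturbed stockout cycles. Continuity of demand is used only to exclude ties between stock and demand. The i.i.d. assumption lets consecutive periods share one value function, and this is why the constraint $Q_t\ge0$ does not turn the equation into an inequality.

Our proof concerns policies that are optimal among all policies. De Kok and Meijer (2023) also use the equation numerically to select a fixed non-stockout-probability policy. A change to one order leaves that class, so the exactness of the equation for the best policy within the class is a question for further research.
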